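\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BfPara}[1]{\noindent\textbf{#1.}\ }

\begin{document}
\title{Convergence of Entangled Slimmable Quantum Federated Learning without Gradient Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantum federated learning (QFL) lets quantum devices train one model by exchanging gate parameters over classical links. For fading links, Yun \textit{et al.} proposed entangled slimmable QFL (eSQFL) and gave an explicit $O(1/t)$ bound on its optimality gap. Their proof estimates circuit gradients by the parameter shift rule, carries these estimates through the aggregation, and solves a recursion for the distance to the optimum. In this article, we show that all three steps can be removed. The aggregation is handled by one coordinatewise inequality, after which the classical descent argument keeps the gap below a fixed multiple of the learning rate. This proves the theorem in the same model, with the same learning rate and a smaller constant. A separate result covers the drift of the local iterations, which that model neglects.
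\end{abstract}

\begin{IEEEkeywords}
Quantum Federated Learning, Superposition Coding, Convergence Analysis, Stochastic Gradient Descent
\end{IEEEkeywords}

\section{Introduction}\label{sec:1}

\subsection{Background and Motivation}
The trainable parameters of a quantum neural network (QNN) are classical numbers. Quantum devices can therefore take part in federated learning (FL)~\cite{mcmahan} without any quantum communication~\cite{chen}. Over a wireless uplink, however, the server may receive only part of each update. Entangled slimmable quantum FL (eSQFL)~\cite{yun} deals with this by splitting the QNN into layers and sending them with superposition coding (SC), so that a better channel delivers more layers.

The main theorem of~\cite{yun} bounds the optimality gap of eSQFL after $t$ rounds. It rests on three lemmas, which concern the size of a local gradient, the size of the aggregated gradient, and the variance of the latter. The first lemma differentiates the cross-entropy and fidelity losses through the circuit. It is natural to ask how much of this the theorem needs.

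\subsection{Proof Design Concept}
We track the optimality gap itself instead of the distance to the optimum. When the squared distance is expanded, the squared gradient norm appears with a positive sign and has to be bounded from above. When the gap is expanded, the same quantity appears with a negative sign, provided the learning rate is at most the inverse smoothness constant. The learning rate of eSQFL satisfies this from the first round. Large gradients then only help, and there is nothing to estimate inside the circuit.

What remains is the noise of the aggregation. Each parameter belongs to exactly one layer, so the layer masks disappear if we look at one coordinate at a time.

\subsection{Contributions}
\begin{itemize}
\item We give a self-contained proof of~\cite[Theorem~1]{yun}, consisting of a two-sentence lemma and one induction. Tab.~\ref{tab:compare} compares it with the earlier proofs.
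\item The proof yields a smaller constant, which contains no circuit hyperparameter.
\item Independently of that proof, we treat local drift and the server's true averaging rule, and we show by an example that drift cannot be admitted for free.
\end{itemize}

\subsection{Organization}
Sec.~\ref{sec:2} reviews earlier analyses, and Sec.~\ref{sec:3} recalls eSQFL. Sec.~\ref{sec:4} states the results, and Sec.~\ref{sec:5} concludes. The entire proof of the main theorem is in Appendices~\ref{app:lemma} and~\ref{app:theorem}. Tab.~\ref{tab:notation} collects the notation.

\begin{table}[t]
\caption{Ingredients of the convergence proofs.}\label{tab:compare}
\centering
\begin{tabular}{l|ccc}
\toprule
\textbf{Ingredient} & \cite{yun} & \cite{baek} & \textbf{Here}\\ \midrule
Circuit gradient estimates & yes & no & no\\
Upper bound on the global gradient & yes & yes & no\\
Cauchy--Schwarz across the masks & yes & yes & no\\
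Recursion for the distance to the optimum & yes & yes & no\\
Final conversion from distance to gap & yes & yes & no\\ \midrule
Number of lemmas & 3 & 2 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:2}

\subsection{Stochastic Gradient Descent Basics}
A strongly convex function satisfies the Polyak--\L{}ojasiewicz (PL) inequality~\cite{polyak}, which bounds its optimality gap by its squared gradient norm. Karimi \textit{et al.}~\cite{karimi} stressed that this inequality shortens convergence proofs, although their stochastic result still assumes bounded gradients. Bottou \textit{et al.}~\cite[Theorem~4.7]{bottou} combine it with a variance bound and an induction. The argument in Appendix~\ref{app:theorem} is theirs, condensed by measuring the gap in units of the learning rate. We claim no new optimization technique. Our contribution is to reduce the eSQFL theorem to this argument, with its constants and without its gradient lemmas.

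\subsection{Classical and Slimmable Federated Learning}
Li \textit{et al.}~\cite{li} analyze FedAvg through the distance to the optimum under bounded gradients, and~\cite{yun} follows them. The closest earlier proof is that for classical slimmable FL with two widths~\cite{baek,slimfl}. It already avoids a uniform gradient bound. However, it needs a second lemma on the distance to the optimum, in which the gradient norm is bounded by the gap and then canceled against a convexity term. That lemma has no counterpart to be converted back here, since our only recursion is for the quantity in the theorem.

\subsection{Quantum Federated Learning}
The PL inequality was applied to quantum circuits by Sweke \textit{et al.}~\cite{sweke}. Ding \textit{et al.}~\cite[Remark~2]{ding} note that a nonconstant periodic loss is neither globally convex nor globally PL. We accordingly impose convexity only at the iterates and the optimum in the main theorem. Recent convergence results for QFL~\cite{shaon,ngo,emori} concern other algorithms, and we know of no later simplification of the eSQFL proof.

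\section{Entangled Slimmable Quantum Federated Learning}\label{sec:3}

\BfPara{Local Training}
There are $K$ devices, and the QNN has $I$ parameters arranged in $L\ge2$ layers. Layer $l$ is selected by a mask $\Xi_l\in\{0,1\}^I$, and the masks sum to the all-ones vector. The loss at each depth mixes cross-entropy and infidelity with weights $\lambda$ and $1-\lambda$, and the logits are scaled by $a$. We abbreviate $G=2+(a-2)\lambda$. In round $t$, device $k$ starts from the global model, $\theta^k_1=\Theta_t$, and computes
\begin{equation}\label{eq:local}
\theta^k_{e+1}=\theta^k_e-\eta_t s^k_e\quad(1\le e\le E),\qquad g^k_t=\sum_{e=1}^{E}s^k_e,
\end{equation}
where $s^k_e$ is a minibatch gradient at $\theta^k_e$ of the loss summed over all depths.

\BfPara{Aggregation}
Let $X_l$ be the set of devices whose $l$-th layer is decoded in round $t$. Let $p_l\in(0,1]$ be the decoding probability, and put $p=\min_l p_l$. The analysis in~\cite{yun} takes $K$ large and replaces $|X_l|$ by $Kp_l$, which gives
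\begin{equation}\label{eq:update}
\Theta_{t+1}=\Theta_t-\eta_tf_t,\qquad
f_t=\sum_{l=1}^L\frac{1}{Kp_l}\sum_{k\in X_l}g^k_t\odot\Xi_l .
\end{equation}
Here $\odot$ is the entrywise product.

\section{Convergence Analysis}\label{sec:4}

\subsection{Setup}
We work in the model of~\cite{yun}. Let $\bar g^k_t$ be the data-averaged counterpart of $g^k_t$, and let $\bar f_t$ be $f_t$ with each $g^k_t$ replaced by $\bar g^k_t$. The global objective $F:\mathbb{R}^I\to\mathbb{R}$ is differentiable and is tied to the update by
\begin{equation}\label{eq:model}
\EE[f_t\mid\Theta_t]=\bar f_t=\nabla F(\Theta_t).
\end{equation}
This relation is not displayed in the theorem of~\cite{yun}, but both equalities are used in~\cite[Appendix~E]{yun}. The first cancels the cross term, and the second allows $\bar f_t$ to serve as the gradient in the convexity inequality. In the conference version~\cite{baek}, $F$ is in fact defined through the aggregated gradient.

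Let $\Theta^*$ minimize $F$, and put $F^*=F(\Theta^*)$ and $\Delta_t=\EE\|\Theta_t-\Theta^*\|^2$, with $\Delta_1<\infty$. Let $0<\mu\le\beta$. The first two assumptions are needed only for $u,v\in\{\Theta^*,\Theta_1,\Theta_2,\dots\}$.

\begin{assumption}[\textbf{$\beta$-Smoothness}]\label{as:1}
\[F(u)\le F(v)+\langle\nabla F(v),u-v\rangle+\tfrac{\beta}{2}\|u-v\|^2.\]
\end{assumption}
\begin{assumption}[\textbf{$\mu$-Strong Convexity}]\label{as:2}
\[F(u)\ge F(v)+\langle\nabla F(v),u-v\rangle+\tfrac{\mu}{2}\|u-v\|^2.\]
\end{assumption}
\begin{assumption}[\textbf{Bounded Local Variance}]\label{as:3}
For all $k$ and $t$, we have $\EE\|g^k_t-\bar g^k_t\|^2\le\sigma_k^2$.
\end{assumption}

We write $\delta=\frac1K\sum_k\sigma_k^2$. Assumption~\ref{as:3} is given in the form applied in~\cite[Appendix~D]{yun}. Assumption~\ref{as:2} is not listed in the theorem there, but it defines the constant $\mu$ of the statement and is used in the proof.

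\subsection{Convergence Bound}
The channel enters only through the following estimate, which holds however the sets $X_l$ are distributed.

\begin{lemma}[\textbf{Aggregation Noise}]\label{lem:1}
Under Assumption~\ref{as:3}, $\EE\|f_t-\bar f_t\|^2\le\delta/p^2$.
\end{lemma}

\begin{theorem}[\textbf{eSQFL Convergence}]\label{thm:1}
In the model \eqref{eq:update}--\eqref{eq:model}, let Assumptions~\ref{as:1}--\ref{as:3} hold and let $\eta_t=\frac{2}{\mu t+2\beta-\mu}$. Then, for every $t\ge1$,
\begin{equation}\label{eq:main}
\EE[F(\Theta_t)]-F^*\le\frac{\beta}{\mu}\cdot\frac{\mu\beta\Delta_1+2V}{\mu t+2\beta-\mu}
\end{equation}
with $V=\delta/p^2$. In particular, \eqref{eq:main} holds with $V$ replaced by
\begin{equation}\label{eq:B}
B=\big(EL^2(2+(a-2)\lambda)^2+L\delta\big)\sum_{l=1}^L\frac1{p_l^2},
\end{equation}
and $\EE[F(\Theta_t)]\to F^*$.
\end{theorem}

The last sentence is~\cite[Theorem~1]{yun}. We draw three observations from the proof.
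\begin{enumerate}
\item \textit{The circuit term is unnecessary:} The term $EL^2G^2$ can be deleted from $B$. This also bypasses a gap in the proof of~\cite[Lemma~1]{yun}, which passes from a bound on each partial derivative to the same bound on the Euclidean norm of the gradient.
\item \textit{Two properties of the update suffice:} Appendix~\ref{app:theorem} uses only $\EE[f_t\mid\Theta_t]=\nabla F(\Theta_t)$ and $\EE\|f_t-\nabla F(\Theta_t)\|^2\le V$. Any such $V$ may be inserted in \eqref{eq:main}.
\item \textit{Averaging over the channel:} One may instead assume only $\EE[f_t\mid\Theta_t]=\nabla F(\Theta_t)$ and regard $\EE\|g^k_t\|^2\le ELG^2$ as part of the model. The proof of Lemma~\ref{lem:1}, with $0$ in place of $\bar g^k_t$, then bounds $\EE\|f_t\|^2$, and hence the variance, by $ELG^2/p^2\le B$. So this reading is covered too.
\end{enumerate}

\subsection{Local Drift and Exact Averaging}
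This subsection is not needed for Theorem~\ref{thm:1}. Relation \eqref{eq:model} treats a whole round as one unbiased gradient step. For $E>1$ this is an idealization, because the local iterates move away from $\Theta_t$. The next result removes it, together with the large-$K$ approximation.

\begin{proposition}[\textbf{Convergence with Local Drift}]\label{prop:1}
Keep the learning rate of Theorem~\ref{thm:1}, and replace its hypotheses by the following.
\begin{enumerate}
\item[(i)] $F=\frac1K\sum_kF^k$, where each $F^k$ is $\beta$-smooth and $\mu$-strongly convex on $\mathbb{R}^I$.
\item[(ii)] Each step in \eqref{eq:local} uses a fresh independent minibatch. At every point $\theta$, the minibatch gradient $s$ of device $k$ satisfies $\EE s=\nabla F^k(\theta)$ and $\EE\|s-\nabla F(\theta)\|^2\le\sigma_k^2$.
\item[(iii)] The server divides by $|X_l|$ in \eqref{eq:update}. Decoding outcomes are IID over devices and rounds, and independent of $\Theta_1$ and the minibatches. A round with an empty $X_l$ is discarded and does not advance $t$.
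\end{enumerate}
Then \eqref{eq:main} holds with $V=(2E+1)\delta$. If also $\|s^k_e\|\le LG$ almost surely along the run, then \eqref{eq:main} holds with $V=\delta+2EL^2G^2\le B$.
\end{proposition}

The proof is in Appendix~\ref{app:drift}. Appendix~\ref{app:example} shows that (i)--(iii) alone do not give the constant $B$, so \eqref{eq:model} cannot simply be dropped. Returning to the model \eqref{eq:update}--\eqref{eq:model}, the constant improves further when the large-$K$ approximation is exact.

\begin{corollary}[\textbf{Exact Decoding Counts}]
In Theorem~\ref{thm:1}, suppose that $|X_l|=Kp_l$ and $\Pr(k\in X_l)=p_l$ for all $k,l$, and that $X_l$ is independent of the errors $g^k_t-\bar g^k_t$. Then \eqref{eq:main} holds with $V=\delta$.
\end{corollary}
\begin{proof}
For a coordinate $i$ in layer $l$, Jensen's inequality gives $(f_t-\bar f_t)_i^2\le\frac1{Kp_l}\sum_{k\in X_l}(g^k_t-\bar g^k_t)_i^2$. The right side has expectation $\frac1K\sum_k\EE(g^k_t-\bar g^k_t)_i^2$. Sum over $i$ and use the second observation above.
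\end{proof}

\section{Conclusions}\label{sec:5}
We proved the eSQFL convergence theorem from one coordinatewise noise estimate and one induction on the optimality gap. No property of the circuit, the fidelity regularizer, or the parameter shift rule is required, and the constant improves as a result. Like the original, the theorem is conditional on convexity along the iterates. Deciding when a slimmable QNN meets that condition, or its PL consequence \eqref{eq:PL}, is left for future work.

\appendix

\begin{table}[t]
\caption{Notation.}\label{tab:notation}
\centering
\begin{tabular}{c|l}
\toprule
\textbf{Symbol} & \textbf{Meaning}\\ \midrule
$K,\,L,\,E$ & Numbers of devices, layers, and local steps\\
$X_l,\,p_l$ & Decoded set and decoding probability of layer $l$\\
$p$ & Smallest decoding probability\\
$g^k_t,\,f_t$ & Transmitted and aggregated gradients\\
$\delta$ & Average of the local variance bounds $\sigma_k^2$\\
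$\Delta_t$ & Mean squared distance from $\Theta_t$ to $\Theta^*$\\
$G$ & $2+(a-2)\lambda$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof of Lemma~\ref{lem:1}}\label{app:lemma}
Each coordinate $i$ lies in exactly one layer, so
\[
|(f_t-\bar f_t)_i|\le\frac1p\cdot\frac1K\sum_{k=1}^K|(g^k_t-\bar g^k_t)_i| .
\]
Square, bound the square of the average by the average of the squares, sum over $i$, and take expectations. \qed

\subsection{Proof of Theorem~\ref{thm:1}}\label{app:theorem}
Put $h_t=\EE[F(\Theta_t)]-F^*$, $d_t=\nabla F(\Theta_t)$, and $c=\beta^2\Delta_1/2+\beta V/\mu$. Then \eqref{eq:main} reads $h_t\le c\eta_t$. Since $\nabla F(\Theta^*)=0$ and $\eta_1=1/\beta$, Assumption~\ref{as:1} gives $h_1\le\beta\Delta_1/2\le c\eta_1$.

By Assumption~\ref{as:2}, with $r=\|\Theta_t-\Theta^*\|$,
\begin{equation}\label{eq:PL}
F(\Theta_t)-F^*\le\|d_t\|r-\frac\mu2r^2\le\frac{\|d_t\|^2}{2\mu}.
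\end{equation}
Apply Assumption~\ref{as:1} to the step $\Theta_{t+1}=\Theta_t-\eta_tf_t$ and take expectations, first given $\Theta_t$. By \eqref{eq:model} and Lemma~\ref{lem:1}, $f_t$ has conditional mean $d_t$ and $\EE\|f_t-d_t\|^2\le V$. Hence
\begin{align}
h_{t+1}&\le h_t-\eta_t\Big(1-\frac{\beta\eta_t}2\Big)\EE\|d_t\|^2+\frac{\beta V}{2}\eta_t^2\nonumber\\
&\le(1-\mu\eta_t)h_t+\frac{\beta V}2\eta_t^2,\label{eq:rec}
\end{align}
where the second line uses $\beta\eta_t\le1$ and \eqref{eq:PL}. Now suppose $h_t\le c\eta_t$. Since $\mu\eta_t\le1$ and $\beta V\le\mu c$,
\begin{equation}\label{eq:ind}
h_{t+1}\le c\eta_t\Big(1-\frac{\mu\eta_t}2\Big)\le\frac{c\eta_t}{1+\mu\eta_t/2}=c\eta_{t+1}.
\end{equation}
This proves \eqref{eq:main}. The remaining claims follow from $V\le\delta\sum_lp_l^{-2}\le B$ and $0\le h_t\le c\eta_t\to0$. \qed

\subsection{Proof of Proposition~\ref{prop:1}}\label{app:drift}
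Fix $t$ and write $\eta=\eta_t$. Put $D_e=\frac1K\sum_k\EE\|\theta^k_e-\Theta^*\|^2$, so that $D_1=\Delta_t$.

\BfPara{Aggregation}
Layer $l$ of $\Theta_{t+1}$ is a convex combination of the $l$-th layers of the $\theta^k_{E+1}$, with weights $\mathbf{1}\{k\in X_l\}/|X_l|$. These weights are independent of the local iterates, and by symmetry they have mean $1/K$. Jensen's inequality in each coordinate therefore gives
\begin{equation}\label{eq:jensen}
\Delta_{t+1}\le D_{E+1}.
\end{equation}
This is in the spirit of the comparison between local and single-machine SGD in~\cite{woodworth}.

\BfPara{One Local Step}
Let $\theta=\theta^k_e$ and $y^k_e=\theta-\eta\nabla F^k(\theta)$. Strong convexity, and smoothness with $\beta\eta\le1$, give
\begin{align*}
\langle\nabla F^k(\theta),\theta-\Theta^*\rangle&\ge F^k(\theta)-F^k(\Theta^*)+\tfrac\mu2\|\theta-\Theta^*\|^2,\\
\eta\|\nabla F^k(\theta)\|^2&\le2\big(F^k(\theta)-F^k(y^k_e)\big).
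\end{align*}
Expanding the square, we obtain
\begin{multline*}
\|y^k_e-\Theta^*\|^2\le(1-\mu\eta)\|\theta-\Theta^*\|^2\\+2\eta\big(F^k(\Theta^*)-F^k(y^k_e)\big).
\end{multline*}
Given the past, $\theta^k_{e+1}$ has mean $y^k_e$ and variance at most $\eta^2\sigma_k^2$. Thus, with $R_e=F^*-\frac1K\sum_k\EE F^k(y^k_e)$,
\begin{equation}\label{eq:D}
D_{e+1}\le(1-\mu\eta)D_e+\eta^2\delta+2\eta R_e.
\end{equation}

\BfPara{Drift}
As in~\cite{wang}, we compare the local iterates with gradient descent on $F$. A convex $\beta$-smooth function on $\mathbb{R}^I$ satisfies~\cite[Theorem~2.1.5]{nesterov}
\[
\|\nabla F(u)-\nabla F(v)\|^2\le\beta\langle\nabla F(u)-\nabla F(v),u-v\rangle,
\]
so $T(u)=u-\eta\nabla F(u)$ is nonexpansive. Put $z_e=T^e(\Theta_t)$. By (ii), $\EE\|\theta^k_{e+1}-T(\theta^k_e)\|\le\eta\sigma_k$, and induction on $e$ gives $\EE\|\theta^k_{e+1}-z_e\|\le e\eta\sigma_k$. By conditional Jensen, also $\EE\|y^k_e-z_e\|\le e\eta\sigma_k$.

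The functions $H^k=F^k-F$ sum to zero, and $\|\nabla H^k\|\le\sigma_k$ everywhere by (ii). Therefore
\[
F^k(y^k_e)\ge F^*+H^k(z_e)-\sigma_k\|y^k_e-z_e\|,
\]
and averaging gives $R_e\le e\eta\delta$.

If $\|s^k_e\|\le LG$ along the run, the conditional means $\nabla F^k(\theta^k_e)$ obey the same bound, so $\|y^k_e-\Theta_t\|\le e\eta LG$. As for incremental subgradient methods~\cite{nedic}, convexity then gives $F^k(y^k_e)\ge F^k(\Theta_t)-e\eta L^2G^2$. Hence $R_e\le e\eta L^2G^2$.

\BfPara{Induction}
In both cases, \eqref{eq:D} shows that $\frac\beta2D_e$ obeys the recursion \eqref{eq:rec} in $e$, with the stated $V$ and the fixed rate $\eta_t$. Define $c$ from this $V$ as before. By the computation \eqref{eq:ind}, $\frac\beta2D_e\le c\eta_t$ implies $\frac\beta2D_{e+1}\le c\eta_{t+1}\le c\eta_t$. Starting from $\frac\beta2\Delta_1\le c\eta_1$ and using \eqref{eq:jensen}, we get $h_t\le\frac\beta2\Delta_t\le c\eta_t$ for all $t$. Finally, $\delta+2EL^2G^2\le B$ because $\sum_lp_l^{-2}\ge L\ge2$. \qed

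\subsection{An Example with Large Drift}\label{app:example}
Take $K=L=I=a=2$, $\Theta_1=0$, and $F^{1,2}(\theta)=\frac12\|\theta\mp b\|^2$ with exact gradients. Decode each device completely with probability $1/2$, and otherwise not at all. Then (i)--(iii) hold with $\mu=\beta=1$, $\Theta^*=0$, and $\delta=\|b\|^2$, and we have $B=128E+16\delta$.

In round $t=E$, the update is $\Theta_{E+1}=q\Theta_E+(1-q)\xi b$. Here $q=(\frac{E-1}{E+1})^E\le\exp(-2)$, and $\xi$ is uniform on $\{-1,0,1\}$ and independent of $\Theta_E$. Hence $h_{E+1}\ge(1-q)^2\delta/3\ge\delta/5$. For $E=318$, the bound \eqref{eq:main} with $V=B$ would give $h_{E+1}\le2B/(E+2)\le256+\delta/10$. This is false when $\delta>2560$.

\end{document}
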